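# A short analysis of constrained episodic reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the regret guarantee of Brantley et al. (2020) for ConRL, their algorithm for tabular episodic reinforcement learning with constraints. The algorithm and its bonus are unchanged. The proof rests on a one-line form of the simulation lemma: a change of transitions can be absorbed into the objective without changing the value of a policy. It needs no optimism induction, no $\epsilon$-net and no mean-value argument. The resulting bound is slightly stronger than the original, and the guarantees for the concave-convex and knapsack settings follow with little extra work.

## 1 Introduction

An agent that controls a physical or economic system usually has more to do than collect reward. It must also keep its use of fuel, money or inventory within limits, and it must do so while it is still learning. Brantley et al. (2020) designed an optimistic algorithm, ConRL, for this problem.

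Their main theorem (Theorem 3.4 of the corrected arXiv version) concerns $S$ states, $A$ actions, horizon $H$ and $d$ resources. It states that, with probability at least $1-3\delta$, the reward and consumption regrets after any number $k$ of episodes are at most

$$
\frac{c}{\sqrt k}\,H^{5/2}S\sqrt{A\ln(k)\ln\frac{SAH(d+1)k}{\delta}}
+\frac ck\,S^{3/2}AH^3\sqrt{\ln\frac{2SAH(d+1)k}{\delta}},\tag{1}
$$

where $c$ is an absolute constant. They extend it to concave objectives with convex constraints (their Theorem 4.1) and to hard budgets (their Theorem 5.1).

This paper proves all three results by a shorter argument. We obtain (1) without the factor $\sqrt{\ln k}$ and without the second term. Hoeffding's inequality for independent variables is the only result quoted in the proof of the main theorem.

The approach is to move all transition error into the objective, where it can be compared with the bonus one state-action pair at a time. In one direction, this shows that the planner can reproduce the benchmark's reward and consumptions *exactly*. Feasibility and optimism are then immediate, whether or not the program is linear. In the other direction, it shows that the planner's prediction error is controlled by the bonus that the learner expects to collect. We carry this out for linear constraints in Section 3 and reuse it in Sections 4 and 5. Section 6 compares the proof with earlier ones.

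**Related work.** The algorithm, the validity condition (6) and the reduction for knapsacks are due to Brantley et al. (2020), who build on the bandit work of Agrawal and Devanur (2014). Theirs is the only earlier proof of these guarantees that we know. Efroni et al. (2020), Yu et al. (2021), Miryoosefi and Jin (2022), Liu et al. (2025) and Marin Moreno et al. (2025) study constrained or convex problems with other algorithms, several of which attain better rates.

The individual tools below are standard. The simulation lemma goes back to Kearns and Singh (2002). Closest in structure is the analysis of Russo (2019), who applies that lemma in both directions to bound the expected regret of a randomized algorithm without constraints. Our form of the lemma is a relative of reward shaping (Ng et al., 1999). Proving optimism by exhibiting an allowed perturbation that cancels the estimation error appears in Zanette et al. (2020). The union bound over sets of states is that of Weissman et al. (2003), and the visit count follows Jaksch et al. (2010). Dann et al. (2017) use the same exponential-moment comparison of expected and realized visits.

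## 2 Model and preliminaries

**Constrained Markov decision process.** The state and action sets $\mathcal S,\mathcal A$ have sizes $S,A$, and $z=(s,a)$ denotes a state-action pair. A visit to $z$ produces an *outcome* $o=(o_0,\dots,o_d,s')\in[0,1]^{d+1}\times\mathcal S$, drawn from an unknown distribution that depends only on $z$. Here $o_0$ is the reward, $o_i$ is the consumption of resource $i\ge1$, and $s'$ is the next state. These may be correlated. We write $m_i^\star(z)$ for the mean of $o_i$ and $p^\star(\cdot|z)$ for the law of $s'$.

**Protocol.** Before episode $k$, the learner picks a policy $\pi_k$, which assigns a distribution over actions to each state and step. The policy runs for $H$ steps from a fixed state $s_0$, visiting pairs $z_{k,1},\dots,z_{k,H}$, and all $H$ outcomes are observed.

**Values.** We allow transitions $p$ whose rows sum to less than one, in which case the missing mass ends the episode. Put $pV(z)=\sum_{s'}p(s'|z)V(s')$. An *objective* $m=(m_h)_{h\le H}$ is a real function of $z$ that may depend on the step. The value function of $(\pi,p,m)$ is defined by

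$$
V_{H+1}=0,\qquad V_h(s)=\sum_a\pi_h(a|s)\,\big[m_h+pV_{h+1}\big](s,a).\tag{2}
$$

If $\rho_h^{\pi,p}(z)$ is the probability that $\pi$ is at $z$ in step $h$ under $p$, then the expected total is

$$
J(\pi,p,m):=V_1(s_0)=\sum_{h,z}\rho_h^{\pi,p}(z)\,m_h(z).\tag{3}
$$

In particular, $J$ is linear and monotone in $m$. The true values are $J_i(\pi):=J(\pi,p^\star,m_i^\star)\in[0,H]$.

**Objectives.** In the basic setting, capacities $\xi_i\ge0$ are given. The benchmark $\pi^\star$ maximizes $J_0(\pi)$ subject to $J_i(\pi)\le\xi_i$ for all $i\ge1$. Benchmark programs are assumed feasible throughout. The two regrets are

$$
\mathrm{RewReg}(k)=J_0(\pi^\star)-\frac1k\sum_{t\le k}J_0(\pi_t),\qquad
\mathrm{ConsReg}(k)=\max_{i\ge1}\Big(\frac1k\sum_{t\le k}J_i(\pi_t)-\xi_i\Big).
$$

**Empirical estimates.** Let $N_k(z)$ be the number of visits to $z$ before episode $k$, and let $\widehat m_{k,i}(z)$ and $\widehat p_k(\cdot|z)$ be the empirical averages over those visits. For an unvisited pair, set $N_k(z)=1$ and set the averages to zero. Any probability vector would serve equally well as $\widehat p_k(\cdot|z)$ for such a pair.

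## 3 Algorithm and analysis in the basic setting

**The algorithm.** For $\delta\in(0,1)$, the bonus of ConRL is

$$
b_k(z)=\min\Big\{2H,\;H\sqrt{2\ell_k/N_k(z)}\Big\},\qquad
\ell_k=\ln\frac{8SAH(d+1)k^2}{\delta}.\tag{4}
$$

In episode $k$, the algorithm plays a solution of

$$
\max_\pi\;J(\pi,\widehat p_k,\widehat m_{k,0}+b_k)
\quad\text{s.t.}\quad J(\pi,\widehat p_k,\widehat m_{k,i}-b_k)\le\xi_i\quad\forall i\ge1.\tag{5}
$$

It may play any policy if the program is infeasible. We call a step-independent objective $m$ *plausible* for $(k,i)$ if $|m-\widehat m_{k,i}|\le b_k$ at every pair. The objectives in (5) are plausible.

**Moving transitions into the objective.** The following identity is the only tool we need for comparing two models (Appendix A.1).

**Lemma 3.1.** *Let $V$ be the value function of $(\pi,p,m)$, and let $q$ be any transitions. Then*

$$
J(\pi,p,m)=J(\pi,q,m'),\qquad\text{where } m'_h=m_h+(p-q)V_{h+1}.
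$$

**Valid bonus and exact matching.** Let $V^\star_i$ be the value function of $(\pi^\star,p^\star,m_i^\star)$. The next three statements hold for any learner, and they use nothing about $\pi^\star$ except that it is fixed in advance. The first bounds the correction term of Lemma 3.1 (Appendix A.2).

**Lemma 3.2.** *With probability at least $1-\delta/2$, for all $k,z,h$ and $0\le i\le d$,*

$$
\big|\widehat m_{k,i}(z)-m_i^\star(z)+(\widehat p_k-p^\star)V^\star_{i,h+1}(z)\big|\le b_k(z),\tag{6}
$$

$$
\big\|\widehat p_k(\cdot|z)-p^\star(\cdot|z)\big\|_1\le 2\sqrt S\,b_k(z)/H.\tag{7}
$$

Applying Lemma 3.1 once in each direction gives the following (Appendix A.3).

**Proposition 3.3.** *Suppose that (6) and (7) hold. Then for every $k$ and $0\le i\le d$:*

*(a) some $m$ plausible for $(k,i)$ satisfies $J(\pi^\star,\widehat p_k,m)=J_i(\pi^\star)$;*

*(b) every $m$ plausible for $(k,i)$ and every policy $\pi$ satisfy*

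$$
\big|J(\pi,\widehat p_k,m)-J_i(\pi)\big|\le 8H\sqrt S\;J(\pi,p^\star,b_k).
$$

**Final guarantee.** It remains to add up the errors in part (b), which we do in Appendix A.4. Define

$$
E_t=8H\sqrt S\,J(\pi_t,p^\star,b_t),\qquad
R_k=\min\Big\{H,\;112\,H^{5/2}S\sqrt{A\ell_k/k}\Big\}.
$$

**Lemma 3.4.** *With probability at least $1-\delta/4$, we have $\frac1k\sum_{t\le k}\min\{H,E_t\}\le R_k$ for all $k$.*

The main theorem follows (Appendix A.5).

**Theorem 3.5.** *With probability at least $1-3\delta/4$, ConRL satisfies $\mathrm{RewReg}(k)\le R_k$ and $\mathrm{ConsReg}(k)\le R_k$ for all $k$ simultaneously.*

**Remark 3.6.** The quantity $R_k$ is at most (1) with $c=310$, so Theorem 3.5 contains the original theorem. For $k\ge2$, compare with the first term of (1), using $\ln k\ge\ln2$ and $\ell_k\le5\ln(SAH(d+1)k/\delta)$. For $k=1$, the second term of (1) exceeds $H$.

## 4 Concave-convex setting

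**Setting and objective.** Let $f:\mathbb R\to\mathbb R$ be concave and $g:\mathbb R^d\to\mathbb R$ convex, both $L$-Lipschitz in the $1$-norm. Write $\mathbf J=(J_1,\dots,J_d)$. The benchmark $\pi^\star$ now maximizes $f(J_0(\pi))$ subject to $g(\mathbf J(\pi))\le0$.

**The algorithm.** In episode $k$, the planner of Brantley et al. chooses a policy $\pi$ together with objectives $m^0,\dots,m^d$, where $m^i$ is plausible for $(k,i)$. With $y_i=J(\pi,\widehat p_k,m^i)$, it maximizes $f(y_0)$ subject to $g(y_1,\dots,y_d)\le0$.

**Guarantee for the concave-convex setting.** Proposition 3.3(a) is an equality, so it does not matter that $f$ and $g$ may fail to be monotone. The proof needs no further lemma (Appendix B).

**Theorem 4.1.** *With probability at least $1-3\delta/4$, for all $k$,*

$$
f\big(J_0(\pi^\star)\big)-f\Big(\frac1k\sum_{t\le k}J_0(\pi_t)\Big)\le LR_k,
\qquad
g\Big(\frac1k\sum_{t\le k}\mathbf J(\pi_t)\Big)\le LdR_k.
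$$

## 5 Knapsack setting

**Setting and objective.** There are $K$ episodes, and the total realized consumption of resource $i$ must not exceed a budget $B_i$. A null action is available at the first step, and choosing it makes the episode's reward and consumption zero. The benchmark $\pi^\star$ is that of the basic setting with $\xi_i=B_i/K$. Stopping the benchmark when a budget runs out could only lower its reward.

**The algorithm.** The learner runs (5) with the reduced capacities $\xi_i=(1-\epsilon)B_i/K$.

**Guarantee for the knapsack setting.** Let $B=\min_iB_i$, and let $G$ be any number with $G\ge114\,H^{5/2}S\sqrt{AK\ell_K}$. This number plays the role of $\mathrm{AggReg}(\delta)$ in Brantley et al. For $K\ge2$, one may take $K$ times the bound (1) at $k=K$ with $c=310$. The proof is in Appendix C.

**Theorem 5.1.** *Suppose that $G<B\le KH$, and set $\epsilon=G/B$. With probability at least $1-\delta$, no budget is exceeded and $\mathrm{RewReg}(K)\le2HG/B$.*

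## 6 Comparison to other proofs

Like other analyses of optimism, ours bounds regret by prediction error and then counts visits. The savings are in the intermediate steps.

| Step in Brantley et al. (2020) | In this paper |
|---|---|
| Optimism by backward induction (Lemma B.2) | Not needed, since the benchmark is matched exactly |
| Bellman errors and their unrolling (Lemma B.3) | The one-line Lemma 3.1 |
| An $\epsilon$-net of value functions, its rounding error and the tuning of $\epsilon$ (Lemma B.4) | Sets of states, handled by the same calculation as (6) |
| Summation and a two-sided martingale bound (Appendix B.6, Lemma F.3) | A visit count and Markov's inequality |
| A mean-value argument and a second decomposition (Lemma C.1, Proposition C.2) | Not needed, since Proposition 3.3 serves both settings |

Adapting a textbook analysis of optimistic value iteration (e.g., Foster and Rakhlin, 2023) would also remove the net. However, it would keep the optimism induction as a separate step, and it relies on clipped value estimates, which ConRL does not have. The argument of Russo (2019) needs neither, but it gives a bound in expectation and does not address feasibility.

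The passage to high probability needs care. Lemma F.3 of Brantley et al. bounds the gap between realized and expected totals of a $[0,1]$-valued function by $\sqrt{2kH\ln(4k^2/\delta)}$, and this can fail. Suppose the first step leads with equal probability to one of two absorbing states, and take the indicator of one of them. The gap after one episode is then $(H-1)/2$. Applying Azuma's inequality to each episode's sum of absolute Bellman errors is valid, but it leaves a term of order $H^3/\sqrt k$, which (1) does not absorb for large $H$. The one-sided bound (8) below avoids this loss.

## 7 Conclusions

The guarantees of ConRL follow from one identity, one union bound and one count of visits. We have not tried to optimize the powers of $S$ and $H$. A natural place to improve them is Proposition 3.3(b), which uses only a worst-case bound on the planner's value function.

## Structure of the appendix

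Appendix A contains the whole proof of the main theorem. Appendices B and C treat the two extensions, and Appendix D states the two inequalities that we quote. Throughout, we use that $\ell_k$ is increasing, that $\ell_k>2$, and that $\sum_ke^{-\ell_k}\le\sum_k\delta/(8k^2)<\delta/4$.

## A Analysis: basic setting (Section 3)

### A.1 Moving transitions into the objective (Lemma 3.1)

*Proof.* We have $m'_h+qV_{h+1}=m_h+pV_{h+1}$, so $V$ also satisfies the defining recursion (2) for $(\pi,q,m')$. ∎

### A.2 Validity of the bonus (Lemma 3.2)

*Proof.* If $b_k(z)=2H$, both inequalities are trivial, since their left sides are at most $H$ and $2$ respectively. This covers unvisited pairs. Otherwise $z$ has been visited $n$ times, for some $1\le n\le kH$, and $b_k(z)=H\sqrt{2\ell_k/n}$.

We may draw an i.i.d. list of outcomes for each pair in advance and reveal one entry per visit (Lattimore and Szepesvári, 2020, Section 4.6). Fix $k$, a number $\kappa\ge1$, and a family of at most $e^{\kappa\ell_k}$ nonrandom functions from outcomes to $[0,H]$. Consider the event that, for some $z$, some $n\le kH$ and some function in the family, the average over the first $n$ entries of the list for $z$ is more than $H\sqrt{2\kappa\ell_k/n}$ from its mean. By Hoeffding's inequality and $2SAHk\le e^{\ell_k}$, this event has probability at most

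$$
SA\cdot kH\cdot e^{\kappa\ell_k}\cdot2e^{-4\kappa\ell_k}\le e^{-\ell_k}.
$$

We apply this to two families.

- Take $\kappa=1$ and the $H(d+1)$ functions $o\mapsto o_i+V^\star_{i,h+1}(s')$. This gives (6).
- Take $\kappa=S$ and the $2^S$ functions $o\mapsto H\cdot\mathbf 1\{s'\in U\}$ for $U\subseteq\mathcal S$. This gives (7), because $\|v\|_1\le2\max_U|\sum_{s\in U}v(s)|$ for every vector $v$.

Summing over both families and all $k$ bounds the failure probability by $\delta/2$. ∎

### A.3 Exact matching and prediction error (Proposition 3.3)

*Proof.* (a) Lemma 3.1 gives $J_i(\pi^\star)=J(\pi^\star,\widehat p_k,m')$, where $m'_h=m_i^\star+(p^\star-\widehat p_k)V^\star_{i,h+1}$. Inequality (6) says precisely that each $m'_h$ is plausible. Let $m(z)$ be the average of $m'_1(z),\dots,m'_H(z)$ with weights proportional to $\rho_h^{\pi^\star,\widehat p_k}(z)$, or with equal weights if these all vanish. Then $m$ is plausible, and by (3) it has the same value as $m'$.

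(b) A plausible $m$ has $|m|\le1+2H\le3H$, so the value function $V$ of $(\pi,\widehat p_k,m)$ has $|V|\le3H^2$. Lemma 3.1 gives $J(\pi,\widehat p_k,m)=J(\pi,p^\star,m')$, where $m'_h=m+(\widehat p_k-p^\star)V_{h+1}$. By plausibility, (6) with $h=H$, and (7), we have at every pair

$$
|m'_h-m_i^\star|\le|m-\widehat m_{k,i}|+|\widehat m_{k,i}-m_i^\star|+3H^2\|\widehat p_k-p^\star\|_1
\le(2+6H\sqrt S)\,b_k\le8H\sqrt S\,b_k.
$$

The claim follows from (3). ∎

### A.4 Summing the bonuses (Lemma 3.4)

*Proof.* Let $X_t=\sum_hb_t(z_{t,h})\in[0,2H^2]$ be the bonus collected in episode $t$. Its conditional mean, given the past and $\pi_t$, is $\mu_t=J(\pi_t,p^\star,b_t)$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-X_t/(2H^2)}$ is at most $e^{-\mu_t/(4H^2)}$. Hence $\exp\big(\sum_{t\le k}(\mu_t-2X_t)/(4H^2)\big)$ has expectation at most one. By Markov's inequality, it exceeds $e^{\ell_k}$ with probability at most $e^{-\ell_k}$. So with probability at least $1-\delta/4$, for all $k$,

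$$
\sum_{t\le k}\mu_t\le2\sum_{t\le k}X_t+4H^2\ell_k.\tag{8}
$$

If the $j$-th visit to $z$ falls in episode $t\le k$, then $N_t(z)\ge j-H$. That visit therefore collects at most $2H$ if $j\le H$, and at most $H\sqrt{2\ell_k/(j-H)}$ otherwise. Let $n(z)$ count the visits to $z$ in the first $k$ episodes, so that $\sum_zn(z)=kH$. Using $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and Cauchy–Schwarz,

$$
\sum_{t\le k}X_t\le\sum_z\Big(2H^2+2H\sqrt{2\ell_kn(z)}\Big)\le2H^2SA+3H^{3/2}\sqrt{SAk\ell_k}.\tag{9}
$$

If $k\le SAH\ell_k$, then $R_k=H$ and there is nothing to prove. Otherwise (8) and (9) give

$$
\sum_{t\le k}\mu_t\le8H^2SA\ell_k+6H^{3/2}\sqrt{SAk\ell_k}\le14H^{3/2}\sqrt{SAk\ell_k}.
$$

Multiplying by $8H\sqrt S/k$ finishes the proof. ∎

### A.5 Final guarantee (Theorem 3.5)

*Proof.* Work on the events of Lemmas 3.2 and 3.4, and fix an episode $t$. By Proposition 3.3(a) and the monotonicity of $J$, the policy $\pi^\star$ is feasible for (5) with objective value at least $J_0(\pi^\star)$. Thus the planner predicts for $\pi_t$ a reward of at least $J_0(\pi^\star)$ and consumptions of at most $\xi_i$.

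By Proposition 3.3(b), each prediction is within $E_t$ of the truth. Hence $J_0(\pi^\star)-J_0(\pi_t)$ and every $J_i(\pi_t)-\xi_i$ are at most $E_t$. They are also at most $H$. Average over $t\le k$ and apply Lemma 3.4. ∎

## B Analysis: concave-convex setting (Section 4)

*Proof of Theorem 4.1.* Work on the same two events, now for the benchmark of Section 4. By Proposition 3.3(a), the planner can attain $y_i=J_i(\pi^\star)$ for all $i$ at once. Its solution in episode $t$ therefore satisfies

$$
f(y_0)\ge f(J_0(\pi^\star)),\qquad g(y_1,\dots,y_d)\le0.
$$

By Proposition 3.3(b), $|y_i-J_i(\pi_t)|\le E_t$ for all $i$. The Lipschitz property then gives

$$
f(J_0(\pi^\star))-f(J_0(\pi_t))\le LE_t,\qquad g(\mathbf J(\pi_t))\le LdE_t.
$$

Both inequalities also hold with $H$ in place of $E_t$, because $|J_i(\pi^\star)-J_i(\pi_t)|\le H$ and $g(\mathbf J(\pi^\star))\le0$. Average over $t\le k$, then apply Jensen's inequality and Lemma 3.4. ∎

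## C Analysis: knapsack setting (Section 5)

*Proof of Theorem 5.1.* Consider the policy that takes the null action with probability $\epsilon$ and otherwise follows $\pi^\star$. It meets the reduced capacities and earns at least $J_0(\pi^\star)-\epsilon H$. Apply Theorem 3.5 to the problem with reduced capacities. With probability at least $1-3\delta/4$,

$$
\mathrm{RewReg}(K)\le\epsilon H+R_K\le\frac{HG}{B}+\frac GK\le\frac{2HG}{B}
$$

and $\sum_{t\le K}J_i(\pi_t)\le(1-\epsilon)B_i+KR_K$ for every $i\ge1$.

The realized consumption of resource $i$ in episode $t$ lies in $[0,H]$ and has conditional mean $J_i(\pi_t)$. By Azuma's inequality, outside a further event of probability at most $de^{-\ell_K}\le\delta/4$, the total consumption of every resource $i$ is at most

$$
(1-\epsilon)B_i+KR_K+H\sqrt{2K\ell_K}\le(1-\epsilon)B_i+G\le B_i.
$$

So no budget is exceeded. ∎

## D Concentration tools

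**Lemma D.1** (Hoeffding, 1963). *If $Y_1,\dots,Y_n$ are i.i.d. with values in $[0,H]$ and mean $\mu$, then for every $u>0$,*

$$
\Pr\Big(\Big|\frac1n\sum_{j\le n}Y_j-\mu\Big|\ge u\Big)\le2e^{-2nu^2/H^2}.
$$

**Lemma D.2** (Azuma, 1967; used only in Appendix C). *If $D_1,\dots,D_K$ are martingale differences with $|D_t|\le H$, then for every $u>0$,*

$$
\Pr\Big(\sum_{t\le K}D_t\ge u\Big)\le e^{-u^2/(2KH^2)}.
$$
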